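\documentclass[11pt]{article}
\usepackage[a4paper,textwidth=170mm,top=20mm,bottom=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{array,tabularx,booktabs}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\title{One spare founder: Recovering founder-level outcomes from aggregate counts by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An aggregate count records what a group of founders produced together, not what any one of them produced. Wang showed that a calibrated reference nevertheless determines the outcome law of a single founder. One identity applies when the reference tracks a Poisson seeding intensity, and another when it tracks the actual number of founders. We give a simpler proof of both under the same hypotheses. Add one spare founder to the culture and exchange it with a real one. The total does not change, and this symmetry gives the actual-founder identity. The intensity identity follows from it by the ratio of consecutive Poisson probabilities. The generating function of the aggregate is never computed, and no unknown seeding factor has to be found and cancelled. The same exchange gives the laws of detected founders, and joint recovery becomes a special case of scalar recovery. The identities are Wang's and the symmetry is classical in risk theory; the contribution is the derivation.
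\end{abstract}

\section{What can one extra founder reveal?}
Picture a culture started from three cells, and beside it a fourth cell of the same kind, grown alone. We are told only that the four lineages produced twelve target cells in all. How many should we attribute to the culture? Nothing distinguishes the four founders, so we expect nine in the culture and three beside it. The answer uses no model of division, death or differentiation. Can so weak a fact determine the entire outcome distribution of a founder?

Inference from pooled descendants goes back at least to the fluctuation test of Luria and Delbr\"uck \cite{luria}. In statistics, recovering the law of a summand from a random sum is called decompounding. It has been studied for a Poisson number of summands \cite{buchmann} and for other known counting laws \cite{belomestny}. Wang's Pachinko framework \cite{wang} leaves the counting law unknown, apart from its mean, and supplies a reference measurement instead. Its main result is a pair of recovery identities. For each of them, Wang writes down the generating function of the aggregate, differentiates it, evaluates a reference-weighted moment, and cancels a factor common to the two expressions. We know of no other proof.

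Actuaries have long studied the forward problem, from individual claims to their total. There, the equal sharing of a total among identically distributed summands is the familiar route to Panjer's recursion \cite{panjer,hashorva}. We show that the same observation solves Wang's inverse problem in both designs.

\section{The law we want to recover}
A culture starts from $F$ founders, with known mean $m=\E[F]$. Founder $i$ produces $V_i$ counted outcomes, independently of the others and with a law unaffected by seeding. We observe the total $Y=V_1+\dots+V_F$ and a reference $Z$. The target is $\phi(y)=\E[y^V]$, the generating function of one founder's count.

An \emph{actual-founder reference} has conditional mean proportional to $F$, whose law is arbitrary. An \emph{intensity reference} has conditional mean proportional to a latent exposure $H$, given which $F$ is Poisson with mean $\lambda H$. In terms of the observable integral
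\begin{equation}\label{eq:J}
 J(y)=\frac{\E[Z]}{m}\int_y^1\frac{\E[Ys^{Y-1}]}{\E[Zs^Y]}\,\mathrm{d}s,
\end{equation}
Wang's theorem \cite[Propositions 2 and 3]{wang} states that
\begin{align}
 \phi(y)&=\exp\{-J(y)\} &&\text{(actual-founder reference)},\label{eq:log}\\
 \phi(y)&=1-J(y) &&\text{(intensity reference)}.\label{eq:lin}
\end{align}
Appendix~\ref{app:proof} contains the precise hypotheses and the complete proof.

\section{Recovering outcomes without computing the aggregate law}
\subsection{Why the spare founder works}
Return to the fourth cell, and call its count $V_0$. Whatever the combined total, the culture's expected share is $F$ times the spare's. Weighting each possible total $k$ by $s^k$ gives
\[
 \E[Ys^{Y+V_0}]=\E[FV_0s^{Y+V_0}].
\]
The spare is independent of the culture, so each side is a culture term multiplied by a single-founder term. Rearranged, the equation says that $\E[Ys^{Y-1}]/\E[Fs^Y]=\phi'(s)/\phi(s)$. An actual-founder reference measures the denominator, and integration gives equation~\eqref{eq:log}.

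Under Poisson seeding, weighting cultures by founder number is the same as weighting them by intensity and adding one founder. That added founder contributes one factor $\phi(s)$. It turns $\phi'/\phi$ into $\phi'$, and hence equation~\eqref{eq:log} into equation~\eqref{eq:lin}. The two designs thus differ by exactly one founder. The spare is only a device of the proof and need not be grown.

\subsection{Beyond one count: detected founders and joint outcomes}
Symmetry shares out any additive attribute equally, not only the target count. Sharing out a detection indicator gives the outcome law among detected founders. Several outcome types need no further recovery argument either. If outcomes are retained at random, with a probability depending on their type, the joint generating function is the chance that a founder retains none. The scalar identities already recover that chance. Both deductions are in Appendix~\ref{app:extensions}.

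\section{What the argument simplifies, and what it borrows}
The original proofs are short, but they repeat a calculation for each design and each target. Here one symmetry replaces all of those calculations (Table~\ref{tab:compare}). The proof of the two identities uses neither the compound Poisson formula nor the composition formula for random sums, and it differentiates only $\phi$. No hypothesis is added. In particular, founder outcomes may have infinite mean, and the reference is constrained only through its conditional mean.

\begin{table}[!htb]\centering\small
\caption{Two routes to the same results. Proposition numbers in the first column refer to \cite{wang}.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}LLL@{}}\toprule
Result & Original route & Route taken here\\\midrule
Actual-founder identity (Proposition 3) & Compose two generating functions, apply the chain rule, evaluate the reference moment, cancel. & Exchange a founder with the spare.\\
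Intensity identity (Proposition 2) & Start again from the compound Poisson formula, differentiate, evaluate the reference moment, cancel. & Apply the Poisson ratio to the preceding result.\\
Detected-founder laws (Propositions 1 and 3) & Differentiate a bivariate generating function in one design; evaluate a further moment in the other. & Use the same exchange.\\
Joint recovery (Appendix A.1) & Redo both differentiations along a path. & Apply the scalar result to a thinned count.\\\bottomrule
\end{tabularx}\end{table}

The ingredients are old. For a fixed number of founders, our exchange relation is the generating-function form of De Pril's recursion for convolution powers \cite{depril}. The device of adjoining an extra summand comes from the same actuarial literature. The Poisson ratio is Robbins' lemma, the starting point of Stein's method for the Poisson law \cite[Section 2.2]{arratia}. The closest general statement is the rule for size biasing a random sum, which Arratia, Goldstein and Kochman obtain by the chain rule \cite[Section 2.2.2]{arratia}. Reading a generating function as the probability that no item is marked is the classical method of collective marks. The proofs below do not rely on any of these references. They concern population identities only, and leave Wang's conclusions about calibration and finite samples as they stand.

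\subsection*{Data and code availability} No data or code were used.

\appendix\numberwithin{equation}{section}
\section{The two identities: formal assumptions and proof}\label{app:proof}
Let $F$ take values in $\mathbb N_0$, with $0<m=\E[F]<\infty$, and let $Z\ge0$. For some constant $c>0$, one of the following holds.
\begin{itemize}
\item \emph{Actual-founder design:} $\E[Z\mid F,Y]=cF$.
\item \emph{Intensity design:} $F\mid H\sim\operatorname{Poisson}(\lambda H)$ and $\E[Z\mid H,Y]=cH$, where $H\ge0$ and $\lambda>0$.
\end{itemize}
Here $Y=\sum_{i=1}^FV_i$. Given $F$, and $H$ when present, the $V_i$ are independent copies of an $\mathbb N_0$-valued variable $V$ with a fixed law. Write $\phi(y)=\E[y^V]$, with $0^0=1$.

Rescale the reference to $R=mZ/\E[Z]$. Its conditional mean is $F$ in the first design and $\lambda H$ in the second, and $J(y)$ is the integral of $\E[Ys^{Y-1}]/\E[Rs^Y]$ over $(y,1)$.

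\begin{proposition}[Wang's recovery identities]\label{prop:main}
For $0\le y\le1$, we have $\phi(y)=\exp\{-J(y)\}$ in the actual-founder design, with $\exp(-\infty)=0$, and $\phi(y)=1-J(y)$ in the intensity design.
\end{proposition}
\begin{proof}
Fix $0<s<1$, and let $V_0$ be a copy of $V$ independent of the experiment. Given $F$, exchanging $V_0$ with any one of $V_1,\dots,V_F$ preserves both their joint law and the total $Y+V_0$. So $V_is^{Y+V_0}$ and $V_0s^{Y+V_0}$ have the same conditional mean, and summing over $1\le i\le F$ gives $\E[Ys^{Y+V_0}]=\E[FV_0s^{Y+V_0}]$. By independence of $V_0$, this reads
\begin{equation}\label{eq:swap}
 \phi(s)\,\E[Ys^{Y-1}]=\phi'(s)\,\E[Fs^Y],
\end{equation}
where $\phi(s)>0$ and $0<\E[Fs^Y]\le m$.

In the actual-founder design $\E[Fs^Y]=\E[Rs^Y]$, so the integrand of $J$ is $\phi'/\phi$.

In the intensity design $n\,\Pp(F=n\mid H)=\lambda H\,\Pp(F=n-1\mid H)$, and a sum of $n$ counts has the law of a sum of $n-1$ counts plus $V_0$. Summing over $n\ge1$ gives
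\begin{equation}\label{eq:shift}
 \E[Fs^Y]=\E[\lambda Hs^{Y+V_0}]=\phi(s)\,\E[Rs^Y],
\end{equation}
so the integrand of $J$ is $\phi'$.

Both integrands are nonnegative, and $\phi$ is continuous on $[0,1]$ with $\phi(1)=1$. Their integrals over $(y,1)$ are therefore $-\log\phi(y)$ and $1-\phi(y)$, including at $y=0$.
\end{proof}

\section{Detected founders and joint outcomes: formal statements}\label{app:extensions}
Proposition~\ref{prop:main} is the main theorem. For completeness we also deduce the companion formulas of \cite[Appendix A]{wang}.

\subsection{The law among detected founders}
Give each founder a detection indicator $U_i\in\{0,1\}$, which may depend on $V_i$. The independence assumption now applies to the pairs $(U_i,V_i)$. Put $X=\sum_{i=1}^FU_i$ and suppose $\E[U]>0$.

\begin{proposition}[Detected-founder laws]
For $0<y\le1$,
\[
 \E[y^V\mid U=1]=\frac{\E[Z]\,\E[Xy^Y]}{\E[X]\,\E[Zy^Y]}\times
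 \begin{cases}\phi(y)&\text{in the actual-founder design},\\ 1&\text{in the intensity design}.\end{cases}
\]
At $y=0$ the first formula holds as a limit and the second holds as written.
\end{proposition}
\begin{proof}
Exchange whole pairs with a spare $(U_0,V_0)$. This gives $\E[Xy^{Y+V_0}]=\E[FU_0y^{Y+V_0}]$, that is,
\[
 \phi(y)\,\E[Xy^Y]=\E[Uy^V]\,\E[Fy^Y].
\]
Substitute $\E[Fy^Y]=\E[Ry^Y]$ or equation~\eqref{eq:shift}, according to the design, and divide by $\E[X]=m\E[U]$. Every expectation in the statement is continuous at $y=0$. In the intensity design the denominator stays positive there, since $\E[Z\mathbf 1_{Y=0}]\ge c\,\E[H\mathbf 1_{F=0}]=c\,\E[He^{-\lambda H}]>0$.
\end{proof}

\subsection{Joint recovery by thinning}
Let the founder counts be vectors $\bm V_i\in\mathbb N_0^d$ with total $\bm Y$, and assume the reference condition with $\bm Y$ in place of $Y$. For $\bm y\in[0,1]^d$, put $\phi(\bm y)=\E[\prod_jy_j^{V_j}]$, where $j$ indexes coordinates, and define
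\[
 W_t=\prod_{j=1}^d\{1-t(1-y_j)\}^{Y_j},\qquad
 J(\bm y)=-\frac{\E[Z]}{m}\int_0^1\frac{\frac{\mathrm{d}}{\mathrm{d}t}\E[W_t]}{\E[ZW_t]}\,\mathrm{d}t.
\]

\begin{proposition}[Joint outcome law]
We have $\phi(\bm y)=\exp\{-J(\bm y)\}$ in the actual-founder design and $\phi(\bm y)=1-J(\bm y)$ in the intensity design.
\end{proposition}
\begin{proof}
Using fresh independent coins, retain each outcome of type $j$ with probability $1-y_j$. Let $\widetilde V_i$ be the number retained by founder $i$, and $\widetilde Y$ their total. The $\widetilde V_i$ are again independent with a fixed law, and $\Pp(\widetilde V=0)=\phi(\bm y)$.

Given the original experiment, $(1-t)^{\widetilde Y}$ has mean $W_t$. Thus the conditional law of $\widetilde Y$ depends only on $\bm Y$, and the reference condition passes to $\widetilde Y$ by iterated expectation. Moreover, for $0<t<1$,
\[
 \E[ZW_t]=\E[Z(1-t)^{\widetilde Y}],\qquad
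 -\frac{\mathrm{d}}{\mathrm{d}t}\E[W_t]=\E[\widetilde Y(1-t)^{\widetilde Y-1}].
\]
With $s=1-t$, the quantity $J(\bm y)$ is therefore the scalar integral $J(0)$ for $\widetilde Y$. Apply Proposition~\ref{prop:main} at $y=0$.
\end{proof}

\end{document}
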